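# On Bayesian Asymptotics in Stochastic Differential Equations with Arbitrarily Dependent Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maitra and Bhattacharya (2015) proved consistency and asymptotic normality of the posterior of the mean and variance of Gaussian random effects in $n$ independent stochastic differential equations (SDEs). Their simulations indicated that dependence between the effects may or may not destroy consistency.

In this article the effects have an arbitrary known correlation matrix $R$, possibly singular. Put $\alpha_n=\mathbf 1^T(I+R)^{-1}\mathbf 1$ and $\beta_n=\operatorname{tr}\{R^2(I+R)^{-2}\}$. We prove that the posterior is consistent if and only if both numbers diverge, and that it then contracts at the optimal rates $\alpha_n^{-1/2}$ and $\beta_n^{-1/2}$. For Lipschitz priors, its expected total variation distance from its normal approximation is at most $C(\alpha_n^{-1/2}+\beta_n^{-1/2})$, where $C$ depends on neither $n$ nor $R$. No mixing condition, compact parameter space or limiting information matrix is needed.

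## 1 Introduction

An SDE-based mixed effects model describes each subject by a diffusion whose drift contains a random parameter. Subjects that are related, or close in space or time, can be expected to have correlated parameters. We therefore consider

$$dX_i(t)=\phi_i\,b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\quad i=1,\dots,n, \tag{1.1}$$

$$\phi=(\phi_1,\dots,\phi_n)^T\sim N(\mu\mathbf 1,\,vR). \tag{1.2}$$

The Wiener processes $W_i$ are independent of each other and of $\phi$, and $X_i$ is observed continuously on $[0,T_i]$. The known matrix $R=R_n$ is any positive semidefinite matrix with unit diagonal. The parameter is $\theta=(\mu,v)\in\mathbb R\times(0,\infty)$, with true value $\theta_0=(\mu_0,v_0)$. The data enter the likelihood through

$$U_i=\int_0^{T_i}\frac{b(X_i)}{\sigma^2(X_i)}\,dX_i,\qquad V_i=\int_0^{T_i}\frac{b^2(X_i)}{\sigma^2(X_i)}\,dt,$$

where $0/0=0$. We assume the following, for some positive constants $K,\tau,c_0$.

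* **(H1)** The functions $b,\sigma$ are locally Lipschitz, $b^2(x)+\sigma^2(x)\le K(1+x^2)$, and $b^2(x)\le K(1+|x|^\tau)\sigma^2(x)$.
* **(H2)** $|x^i|\le K$ and $T_i\le K$ for all $i$.
* **(H3)** $P_{\theta_0}(V_i\ge c_0)\ge c_0$ for all $i$.
* **(H4)** The prior, which may be improper, has a bounded Lebesgue density $\pi$ that is positive and continuous at $\theta_0$.

None of these conditions involves $R$. When $x^i$ and $T_i$ do not vary with $i$, (H3) only says that $V_1$ is not almost surely zero.

For $R=I$, Delattre, Genon-Catalot and Samson (2013) obtained the likelihood and the asymptotics of the maximum likelihood estimator (MLE) for identically distributed subjects. Maitra and Bhattacharya (2015) proved posterior consistency and asymptotic normality, also for non-identical subjects, assuming a compact parameter space, a convergent design and a positive definite limiting information matrix. Later work treats covariates and normal mixtures (Maitra and Bhattacharya, 2016a,b), multivariate models (Große Ruse, Samson and Ditlevsen, 2017) and high-frequency data (Delattre and Masuda, 2025); see also the review of Delattre (2021). These asymptotic theories concern independent subjects. Comte and Marie (2022) allow correlated Wiener processes, without random effects and under conditions on the correlation matrix.

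Model (1.2) appears in the supplement of Maitra and Bhattacharya (2015), where two choices of $R$ are simulated with $b=\sigma=1$. In that special case the $V_i$ are nonrandom and one has a Gaussian linear mixed model, for which likelihood theory is well developed (Mardia and Marshall, 1984; Ekvall and Bottai, 2025). In general $V_i$ depends on both $\phi_i$ and $W_i$. The data are then not Gaussian, cannot be decorrelated by a linear map, and need not obey a law of large numbers. We know of no asymptotic theory for this situation.

We show that it is governed by the same two numbers as the Gaussian case. Put

$$H=(I+R)^{-1},\qquad \alpha_n=\mathbf 1^TH\mathbf 1,\qquad \beta_n=\operatorname{tr}(RHRH),\qquad \varepsilon_n=\alpha_n^{-1/2}+\beta_n^{-1/2}.$$

Since the largest eigenvalue of $R$ lies in $[1,n]$, we have $1/2\le\alpha_n\le n$ and $1/4\le\beta_n\le n$. The posterior is consistent exactly when $\varepsilon_n\to0$ (Theorem 2). It is then asymptotically normal in total variation, with error $O(\varepsilon_n)$ for Lipschitz priors, uniformly in $R$ (Theorem 3). Under an additional spectral condition, credible intervals have the correct frequentist coverage (Theorem 4).

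The main new tool is a likelihood inequality with an absolute constant, proved in Section 2. Section 3 derives the posterior asymptotics from it, following the general strategy of Ibragimov and Has'minskii (1981). Section 4 contains a discussion, and Section S-1 gives examples.

Throughout, $c,C,C_q$ are positive constants that may depend on $K,\tau,c_0,\theta_0,\pi$ (and $q$), but never on $n$ or $R$. Matrix inequalities refer to the positive semidefinite order, and $\|\cdot\|_q$ is the norm of $L^q(P_{\theta_0})$. We often drop the index $n$.

## 2 A separation inequality in the dependent set-up

This section uses only (H1).

### 2.1 Form of the likelihood

Let $Q^i_\varphi$ be the law of $X_i$ when $\phi_i=\varphi$. By Girsanov's theorem, $dQ^i_\varphi/dQ^i_0=\exp(\varphi U_i-\varphi^2V_i/2)$; see Liptser and Shiryaev (2001, Chapter 7). Write $U=(U_i)$ and $V=\operatorname{diag}(V_i)$. Since $U_i=0$ almost surely on $\{V_i=0\}$, we have $U=Vy$ for some $y$. Put $G_v=V(I+vRV)^{-1}$. Integrating out $\phi$ gives the log-likelihood

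$$\ell(\theta)=\tfrac12y^TVy-\tfrac12\log\det(I+vRV)-\tfrac12(y-\mu\mathbf 1)^TG_v(y-\mu\mathbf 1). \tag{2.1}$$

This formula also holds with any mean vector in place of $\mu\mathbf 1$. Given the data, $\phi$ is normal with mean $m_\theta=(I+vRV)^{-1}(\mu\mathbf 1+vRU)$ and covariance $(I+vRV)^{-1}vR$.

Let $L=R^{1/2}$; its columns $l_i$ are unit vectors. We shall use the ridge regression identity

$$u^TG_vu=\min_\xi\Big\{|\xi|^2/v+\sum_iV_i(u-L\xi)_i^2\Big\}, \tag{2.2}$$

whose minimizer satisfies $u-L\xi=(I+vRV)^{-1}u$. It shows that $G_v$ increases with $V$ and that

$$G_1/\max(1,v)\le G_v\le G_1/\min(1,v). \tag{2.3}$$

Replacing $(b,\phi)$ by $(\sqrt{v_0}\,b,\phi/\sqrt{v_0})$ leaves $R$ unchanged, so **we take $v_0=1$ in all proofs**. Set $G=G_1$ and $\gamma=G(y-\mu_0\mathbf 1)$. For $\theta=(\mu,v)=\theta_0+h$, set $\eta=h_1\mathbf 1+h_2R\gamma$. Then $m_{\theta_0}=\mu_0\mathbf 1+R\gamma$ and $\gamma=U-Vm_{\theta_0}$, whence

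$$m_\theta-m_{\theta_0}=(I+vRV)^{-1}\eta. \tag{2.4}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $LVL$, which are also those of $V^{1/2}RV^{1/2}$. The log-likelihood ratio $\Lambda=\ell(\theta)-\ell(\theta_0)$ is exactly

$$\Lambda=h^TS-\tfrac12\eta^TG_v\eta+\tfrac12h_2^2D(v),\qquad D(v)=\sum_j\int_0^{\lambda_j}\frac{t\,dt}{(1+t)^2(1+vt)}, \tag{2.5}$$

where $S_1=\mathbf 1^T\gamma$ and $S_2=\frac12(\gamma^TR\gamma-\operatorname{tr}RG)$. For invertible $V$ this follows from (2.1) and the identities

$$G_v^{-1}=G^{-1}+h_2R,\qquad y-\mu\mathbf 1=G_v^{-1}\gamma-\eta,\qquad h_2\operatorname{tr}RG-\sum_j\log\frac{1+v\lambda_j}{1+\lambda_j}=h_2^2D(v).$$

The general case follows by continuity.

Let $\mathcal Z$ be the class of random variables $Z$ with $E_{\theta_0}e^Z\le1$. It is convex, and it contains $0$ and all log-likelihood ratios.

### 2.2 An inequality for one subject

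**Lemma 1.** *There is an absolute constant $k>0$ with the following property. Let $P,P'$ be the laws of $X_i$ when $\phi_i\sim N(a,p)$ and $\phi_i\sim N(a',p')$, respectively, where $p,p'\ge0$. Let $\delta$ be the difference between the two conditional means of $\phi_i$ given $X_i$. Then*

$$E_P\exp\Big\{\frac{V_i\delta^2+k\log(dP'/dP)}{1+2k}\Big\}\le1.$$

*Proof.* Let $U_t,V_t$ be the statistics computed on $[0,t]$. Put $m_t=(a+pU_t)/(1+pV_t)$, define $m'_t$ likewise, and let $\delta_t=m_t'-m_t$ and $\mathcal I=\int_0^{T_i}\delta_t^2\,dV_t$. The density process of $P$ relative to $Q_0^i$ is the stochastic exponential of $\int m\,dU$. Hence, under $P$, the innovation $N_t=U_t-\int_0^tm\,dV$ is a continuous local martingale with bracket $V_t$, and $\log(dP'/dP)=\int\delta\,dN-\mathcal I/2$. Therefore

$$E_P\exp\{\tfrac12\log(dP'/dP)+\mathcal I/8\}\le1. \tag{2.6}$$

It suffices to find an absolute $C_*\ge1$ such that

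$$E_P\exp\{V_i\delta^2-C_*\mathcal I\}\le1. \tag{2.7}$$

Indeed, averaging the exponents of (2.6) and (2.7) with weights proportional to $8C_*$ and $1$ gives the lemma with $k=4C_*$.

By Itô's formula,

$$d\delta_t=g(V_t)\,dN_t-\frac{p'\delta_t}{1+p'V_t}\,dV_t,\qquad g(u)=\frac{p'-p}{(1+pu)(1+p'u)}.$$

If $p=p'$, then $|\delta_t|$ is nonincreasing and $V_i\delta^2\le\mathcal I$. Otherwise define

$$r(u)=ug(u)^2,\qquad f(s)=s^2+\tfrac14e^{-8s^2},\qquad F(u,x)=u\,r(u)\,f\big(x/\sqrt{r(u)}\big).$$

Then $F\ge ux^2$. The function $F-ux^2$ and its derivatives $\partial_u,\partial_x,\partial_x^2$ are $O(u)$ as $u\to0$, uniformly in $x$. So $F$ is $C^{1,2}$ up to $u=0$, where it vanishes. Since $u|g|\le1$ and $-3\le ur'/r\le1$, we get, with $s=x/\sqrt r$,

$$F_u-\frac{p'x}{1+p'u}F_x+\tfrac12g^2(F_{xx}+F_x^2)\le r\Big[2f+\tfrac52|sf'|+\tfrac12f''+\tfrac12f'^2\Big].$$

The bracket is continuous in $s$, equals $-1/2$ at $s=0$, and is $O(s^2)$ at infinity. It is thus at most $C_*s^2$, and the right side is at most $C_*x^2$. Consequently $\exp\{F(V_t,\delta_t)-C_*\int_0^t\delta^2dV\}$ is a positive local supermartingale starting at $1$. This proves (2.7). ∎

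### 2.3 Passage to $n$ dependent subjects

For $v,v'>0$ define

$$\Psi(v,v')=\sum_j\psi(\lambda_j),\qquad \psi(\lambda)=\int_0^\lambda\frac{(v-v')^2\,t\,dt}{(1+vt)^2(1+v't)^2}.$$

Fix $\theta=\theta_0+h$ with $v>1$, and write $\Psi=\Psi(v,1)$. We shall show that $\Lambda/2+c\Psi\in\mathcal Z$. The link between $\Lambda$ and $\Psi$ is the quantity

$$\mathcal E=\sum_iV_i(m_\theta-m_{\theta_0})_i^2.$$

For $s\subseteq\{1,\dots,n\}$, a subscript $s$ means that only the subjects in $s$ are used, that is, $U_i=V_i=0$ for $i\notin s$. Write

$$\langle Z_s\rangle=\frac1{n+1}\sum_{j=0}^n\binom nj^{-1}\sum_{|s|=j}Z_s.$$

This average is invariant under $s\mapsto s^c$.

#### 2.3.1 Averaging over orderings

Reveal the subjects in an order $i_1,\dots,i_n$, and put $s_j=\{i_1,\dots,i_j\}$. Given the earlier paths, $\phi_{i_j}$ is normal under both parameter values. Applying Lemma 1 conditionally at each step gives

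$$\frac1{1+2k}\Big\{k\Lambda+\sum_jV_{i_j}(m_{\theta,s_j}-m_{\theta_0,s_j})_{i_j}^2\Big\}\in\mathcal Z.$$

Now average over all orders. Given $s_j$, the index $i_j$ is uniform on $s_j$. The sum therefore averages to $\sum_{j\ge1}j^{-1}\binom nj^{-1}\sum_{|s|=j}\mathcal E_s$, which is at least $\langle\mathcal E_s\rangle$. By convexity of $\mathcal Z$,

$$Z_*:=\frac{k\Lambda+\langle\mathcal E_s\rangle}{1+2k}\in\mathcal Z. \tag{2.8}$$

#### 2.3.2 A deterministic inequality

Let $\Lambda(w)$ be the log-likelihood ratio at $\theta_0+\frac{w-1}{v-1}h$. This point has variance $w$, and $\Lambda(v)=\Lambda$. Let $\zeta_j$ be the coordinates of $V^{1/2}\eta/(v-1)$ in an orthonormal eigenbasis of $V^{1/2}RV^{1/2}$, and put $f_t(w)=(w-1)/(1+wt)$. By (2.5) and (2.4),

$$\frac{\Lambda(w)}{w-1}=\frac{h^TS}{v-1}-\frac12\sum_j\zeta_j^2f_{\lambda_j}(w)+\frac12\sum_j\int_0^{\lambda_j}\frac{t f_t(w)}{(1+t)^2}\,dt,\qquad \mathcal E=\sum_j\frac{(v-1)^2\zeta_j^2}{(1+v\lambda_j)^2}.$$

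Take $w_1=2v/(1+v)$ and $w_2=2v$, and consider the linear functional

$$\mathcal Tf=(v-1)\Big\{\frac1vf(w_1)+\frac{v-1}vf(w_2)-f(v)\Big\}.$$

It vanishes on constants, and direct calculation gives

$$\mathcal Tf_t=\frac{(v-1)^2}{(1+vt)^2}\cdot\frac{v+vt}{1+v+2vt}\cdot\frac{1+vt}{1+2vt}.$$

Each of the last two factors lies in $[1/2,1]$. Hence $\mathcal T$ applied to $\Lambda(w)/(w-1)$ is at least $\Psi/8-\mathcal E/2$. In other words,

$$\Lambda+\tfrac18\Psi\le t_1\Lambda(w_1)+t_2\Lambda(w_2)+\tfrac12\mathcal E, \tag{2.9}$$

where $t_1=(v+1)/v\le2$ and $t_2=(v-1)^2/\{v(2v-1)\}\le1/2$. The same inequality holds for every subsample $s$.

#### 2.3.3 Combining the two inequalities

The matrix $LVL$ is the sum of its versions for $s$ and $s^c$. Weyl's inequality gives $\lambda_{2j}\le\lambda_{2j-1}\le\lambda_{j,s}+\lambda_{j,s^c}$. As $\psi$ is increasing and $\psi(2\lambda)\le4\psi(\lambda)$, we obtain $\Psi\le8(\Psi_s+\Psi_{s^c})$. Thus $\langle\Psi_s\rangle\ge\Psi/16$.

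Averaging (2.9) over subsamples and rearranging,

$$\Big(3+\frac k2\Big)\Lambda+\frac{\Psi}{128}\le\langle\Lambda-\Lambda_s\rangle+t_1\langle\Lambda_s(w_1)\rangle+t_2\langle\Lambda_s(w_2)\rangle+\Big(\frac12+k\Big)Z_*+2\Lambda.$$

Each $\Lambda-\Lambda_s$ is a conditional log-likelihood ratio and so lies in $\mathcal Z$. By (2.8), the right side is a nonnegative combination of members of $\mathcal Z$, with total weight at most $6+k$. Dividing by $6+k$ yields

$$\frac\Lambda2+\frac{\Psi}{128(6+k)}\in\mathcal Z.$$

Written as in the next theorem, this statement is symmetric in the two parameter values and invariant under the rescaling of Section 2.1. The restriction $v>1$ can therefore be removed. For equal variances it is the Cauchy–Schwarz inequality. We have proved the following.

**Theorem 1.** *There is an absolute constant $c_*>0$ such that, under (H1), for every $n$, every design, every $R$, and all $\theta=(\mu,v)$ and $\theta'=(\mu',v')$,*

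$$\int e^{c_*\Psi(v,v')}\sqrt{dP_\theta\,dP_{\theta'}}\le1.$$

## 3 Consistency and asymptotic normality of the posterior in the dependent set-up

We now assume (H1)–(H4), and define

$$A=\mathbf 1^TG\mathbf 1,\qquad B=\operatorname{tr}(RGRG)=\sum_j\Big(\frac{\lambda_j}{1+\lambda_j}\Big)^2,\qquad \Gamma=\gamma^TRGR\gamma.$$

A random variable is called *moment-bounded* if its $L^q$ norm is at most $C_q$ for every $q<\infty$.

### 3.1 Size of the random information

**Lemma 2.** *The following variables are moment-bounded:*

$$\frac A\alpha,\quad\frac B\beta,\quad\frac\Gamma\beta,\quad\frac{|S_1|}{\sqrt\alpha},\quad\frac{|S_2|}{\sqrt\beta},\quad\frac\alpha{1+A},\quad\frac\beta{1+B}.$$

#### 3.1.1 Verification of the upper bounds

Itô's formula and Gronwall's lemma bound the $Q^i_\varphi$-expectation of $(1+X_i(t)^2)^q$ by $C_qe^{C_q|\varphi|}$. By (H1), (H2) and the normality of $\phi_i$, the $V_i$ are moment-bounded. This holds locally uniformly in the true parameter, and hence so do the bounds of this subsection.

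Choosing $\xi=LHu$ in (2.2) gives $G\le H(R+V)H$. For nonrandom $u$, Minkowski's inequality then gives the first of the bounds

$$\|u^TGu\|_q\le C_q\,u^THu,\qquad \|u^T\gamma\|_q^2\le C_q\,u^THu. \tag{3.1}$$

For the second, normalize $u^THu=1$. By (2.1), the variables $\pm u^T\gamma-\frac12u^TGu$ are log-likelihood ratios, and every $Z\in\mathcal Z$ satisfies $P_{\theta_0}(Z>t)\le e^{-t}$. The second bound thus follows from the first. Taking $u=\mathbf 1$ settles $A$ and $S_1$.

Next write $RH(R+V)HR=\sum_{j=1}^{2n}Y_ju_ju_j^T$, where each $Y_j$ is $1$ or some $V_i$, and the $u_j$ are nonrandom with $\sum_ju_ju_j^T=RHR$. Then

$$B\le\sum_jY_j\,u_j^TGu_j,\qquad \Gamma\le\sum_jY_j(u_j^T\gamma)^2,\qquad \sum_ju_j^THu_j=\beta.$$

Hölder's inequality and (3.1) settle $B$ and $\Gamma$. Finally, for $h=(0,\pm1/(4\sqrt\beta))$, formulas (2.3) and (2.5) give $h_2S_2\le\Lambda+h_2^2\Gamma$, which settles $S_2$.

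#### 3.1.2 Verification of the lower bounds

Regard $F\in\{A,B\}$ as a function of $V$. It is increasing.

*Reduction to Bernoulli weights.* By (H3) there is $|\varphi_i|\le C$ with $Q^i_{\varphi_i}(V_i\ge c_0)\ge c_0/2$. Put $\kappa(\varphi)=c_0/(1+\varphi^2)\le1$, and stop the path when the running value of $V_i$ reaches $\kappa(\varphi)$. The stopped density $dQ^i_{\varphi_i}/dQ^i_\varphi$ has second moment at most $\exp\{(\varphi-\varphi_i)^2\kappa(\varphi)\}\le C$ under $Q^i_\varphi$. By Cauchy–Schwarz, there is a constant $p_0>0$ such that

$$Q^i_\varphi\{V_i\ge\kappa(\varphi)\}\ge p_0\qquad\text{for all }i,\varphi. \tag{3.2}$$

Let $\kappa_i=\kappa(\phi_i)$ and $\kappa=\operatorname{diag}(\kappa_i)$. Given $\phi$, the $V_i$ are independent. They therefore stochastically dominate $\kappa_i\epsilon_i$, where the $\epsilon_i$ are independent Bernoulli$(p_0)$ variables.

*Removal of the Bernoulli variables.* Suppose $V\le I$, and let a superscript $(i)$ mean that $V_i$ is set to zero. On the support of $V$ we have $G=(R+V^{-1})^{-1}$, so that $G_{ii}\ge V_i/2$ and $G-G^{(i)}=Ge_ie_i^TG/G_{ii}$, with $e_i$ the $i$th coordinate vector. Hence

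$$\sum_i(G-G^{(i)})\le2GV^{-1}G\le2G.$$

Also $B-B^{(i)}\le2\operatorname{tr}\{RGR(G-G^{(i)})\}$. For both choices of $F$ we conclude that $\sum_i(F-F^{(i)})\le4F$.

Moreover $1+F\le3(1+F^{(i)})$. For $B$, interlacing gives $B\le B^{(i)}+1$. For $A$, inserting the minimizer for $A^{(i)}$ into (2.2) gives $A\le A^{(i)}+(1+\sqrt{A^{(i)}})^2$.

Fix $\kappa$, and let $f(t)=E(1+F)^{-q}$ when $V_i=\kappa_i\epsilon_i$ with Bernoulli$(t)$ variables. Differentiating the product measure (the Margulis–Russo formula) gives

$$-tf'(t)=E\sum_i\big\{(1+F^{(i)})^{-q}-(1+F)^{-q}\big\}\le4q\,3^{q+1}f(t).$$

Thus $f(p_0)\le C_qf(1)$. For the actual data it follows that

$$E\{(1+F)^{-q}\mid\phi\}\le C_q\{1+F(\kappa)\}^{-q}. \tag{3.3}$$

*Removal of $\kappa$.* For $M=\mathbf 1$ or $M=RH^{1/2}$, Cauchy–Schwarz gives

$$\operatorname{tr}(M^THM)\le\Theta\,\operatorname{tr}\{M^T(R+\kappa^{-1})^{-1}M\},\qquad \Theta=\frac{\operatorname{tr}\{M^TH(R+\kappa^{-1})HM\}}{\operatorname{tr}(M^THM)}.$$

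Here $\Theta$ is a nonrandom convex combination of $1$ and the $\kappa_i^{-1}$, so it is moment-bounded. The first choice of $M$ yields $\alpha\le\Theta A(\kappa)$. The second, with another application of Cauchy–Schwarz, yields $\beta\le\Theta\sqrt{\beta B(\kappa)}$. Together with (3.3), this proves Lemma 2. ∎

### 3.2 Approximation of the likelihood

We use the coordinates $z=(\sqrt\alpha\,h_1,\sqrt\beta\,h_2)$, and write

$$\underline v=\min(v,1),\qquad \rho(v)=\Big(\frac{v-1}{v+1}\Big)^2\log(2+v).$$

#### 3.2.1 Bounds that are uniform in the parameter

Substituting $a=t/(1+t)$ and $a_j=\lambda_j/(1+\lambda_j)$ gives

$$\Psi(v,1)=\sum_j\int_0^{a_j}\frac{(v-1)^2a(1-a)}{(1+(v-1)a)^2}\,da\ge B\int_0^1\frac{(v-1)^2a(1-a)}{(1+va)^2}\,da\ge cB\rho(v).$$

By Theorem 1, $Y(z)=\Lambda/2+cB\rho(v)$ lies in $\mathcal Z$ for each $z$, if $c$ is small enough. Hence $\Upsilon=\int e^{Y(z)}(1+|z|)^{-3}dz$ has mean at most $C$. Let $\Xi$ be the sum of $1+\log(1+\Upsilon)$ and the seven variables in Lemma 2. Then $\Xi$ is moment-bounded.

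We have $\eta^TG\eta\le2\Xi|z|^2$, $D(v)\le B/(2\underline v)$ and $|\rho'(v)|\le C|v-1|$. By their spectral representations, $D(v)$ and $u^TG_vu$ have $j$th derivatives in $v$ bounded by $j!/v^j$ times their values. With (2.3) and (2.5), this gives

$$|\nabla Y(z)|\le C\,\Xi(1+|z|)^2/\underline v^2.$$

On the disc about $z$ of radius $\underline v^2/\{4\Xi(1+|z|)^2\}$, the variance stays in $[v/2,2v]$ and $Y$ varies by at most $C$. Bounding $\Upsilon$ below by the integral over this disc gives, simultaneously for all $\theta$,

$$\Lambda\le-cB\rho(v)+C\{\Xi+\log(1+|z|)+\log(1/\underline v)\}. \tag{3.4}$$

For $|h_2|\le1/2$, (3.4) and (2.5) imply, respectively,

$$\Lambda\le C\Xi(1+|z|)-cz_2^2/\Xi,\qquad \Lambda\le C\Xi(|z|+z_2^2)-Ah_1^2/6.$$

Take a convex combination in which the second inequality has weight $c'/\Xi^2$, with $c'$ small. This gives

$$\Lambda\le C\Xi(1+|z|)-c|z|^2/\Xi^3, \tag{3.5}$$

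provided that $|h_2|\le1/2$ and either $|h_1|\le1$ or $A\ge1/2$.

For the rest of Section 3.2, let $\beta$ exceed a sufficiently large constant, and work on the event $\mathcal G=\{\Xi\le\beta^{1/30}\}$. There $\operatorname{tr}V\ge B\ge\beta/(2\Xi)\ge1$. Since $G\ge V/(1+\operatorname{tr}V)$, we get $A\ge1/2$ and hence $A\ge\alpha/(3\Xi)$.

#### 3.2.2 The central strip

By (2.5), $\Lambda=z^T\tilde S-\frac12z^TJ(v)z$, where $\tilde S=(S_1/\sqrt\alpha,S_2/\sqrt\beta)^T$ and $J(v)$ is a symmetric matrix. For $|v-1|\le1/2$, this matrix and its first two derivatives have norm at most $C\Xi$. Put

$$J=J(1),\qquad \Lambda^*=z^T\tilde S-\tfrac12z^TJz,\qquad r=\Lambda-\Lambda^*.$$

Then $|r|\le C\Xi|z|^2|h_2|$ for $|h_2|\le1/2$.

Apply (3.5) at $z=Mu$, where $u$ is a unit vector and $M=C_1\Xi^4$. It gives

$$\tfrac12u^TJu\ge c\Xi^{-3}-C\Xi/M-C\Xi M/\sqrt\beta.$$

Taking $C_1$ large, and then $\beta$ large, we obtain

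$$c\Xi^{-3}I\le J\le C\Xi I,\qquad |z^*|\le C\Xi^4,\quad\text{where }z^*=J^{-1}\tilde S. \tag{3.6}$$

Call $\{|h_2|\le c_1\Xi^{-4}\}$ the strip, where $c_1$ is a small constant. On the strip,

$$|r|\le C+\tfrac14(z-z^*)^TJ(z-z^*).$$

Indeed, if $|z|\le2|z^*|$ then $|r|\le C\Xi^{13}/\sqrt\beta\le C$. Otherwise $|z|\le2|z-z^*|$, and (3.6) applies. Using $|e^r-1|\le|r|e^{|r|}$ and the third moment of $N(z^*,2J^{-1})$, we find

$$\int_{\rm strip}|e^\Lambda-e^{\Lambda^*}|\,dz\le C\,\Xi^{13}\beta^{-1/2}\int_{\mathbb R^2}e^{\Lambda^*}dz. \tag{3.7}$$

#### 3.2.3 The tails

For fixed $v$, $e^\Lambda$ is proportional to a normal density in $z_1$. Its variance is $\alpha/(\mathbf 1^TG_v\mathbf 1)\le3\Xi(1+v)$. By (2.3) and Cauchy–Schwarz, its mean satisfies

$$\Big|\frac{\sqrt\alpha\,(S_1-h_2\mathbf 1^TG_vR\gamma)}{\mathbf 1^TG_v\mathbf 1}\Big|\le\frac{\beta(1+v)^2}{\sqrt{\underline v}}.$$

Off the strip, $B\rho(v)\ge c\beta\,\Xi^{-9}\log(2+v)\ge c\beta^{7/10}\log(2+v)$. Put $v_*=e^{-\sqrt\beta}$. Applying (3.4) at the mean shows that

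$$\sup_\mu\Lambda\le-\beta^{2/3}\log(2+v)\qquad\text{off the strip, for }v\ge v_*. \tag{3.8}$$

The integral of $e^\Lambda dz$ over this region is therefore at most $1/\beta$.

For $v<v_*$, at least half of the integral in $z_1$ comes from the nonrandom interval $|z_1|\le5\beta/\sqrt v$. Since $E_{\theta_0}e^\Lambda=1$,

$$E_{\theta_0}\Big[1_{\mathcal G}\int_{v<v_*}e^\Lambda dz\Big]\le40\beta^{3/2}\sqrt{v_*}.$$

Remove from $\mathcal G$ the event that this integral exceeds $1/\beta$. By Markov's inequality we still have $P_{\theta_0}(\mathcal G^c)\le C_q\beta^{-q}$ for every $q$.

By (3.6), $\int e^{\Lambda^*}dz\ge c/\Xi$, and $N(z^*,J^{-1})$ has mass at most $C\Xi^8/\sqrt\beta$ off the strip. Set $e^\Lambda=0$ for $v\le0$. Combining these estimates with (3.7), we have on $\mathcal G$

$$\int_{\mathbb R^2}|e^\Lambda-e^{\Lambda^*}|\,dz\le C\,\Xi^{13}\beta^{-1/2}\int_{\mathbb R^2}e^{\Lambda^*}dz. \tag{3.9}$$

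No growth of $\alpha$ has been used.

### 3.3 Posterior consistency

Let $\Pi_n$ denote the posterior. We call it consistent if it is proper with probability tending to one, and the mass it gives to each neighbourhood of $\theta_0$ tends to one in probability.

On a small fixed disc about $z=0$ we have $\Lambda\ge-C\Xi$ and $\pi\ge\pi(\theta_0)/2$. Hence $\int e^\Lambda\pi\,dz\ge ce^{-C\Xi}$. If $\beta_n\to\infty$, then (3.6), (3.9) and boundedness of $\pi$ show that $\Pi_n(|z|>M_n)\to0$ in probability whenever $M_n\to\infty$.

For the converse, the same lower bound and (3.5) give, for $0<\epsilon\le1/2$,

$$\Pi_n(|h|\le\epsilon)\le g(\Xi)\,\epsilon\,\min(\alpha,\beta)^{1/2},$$

where $g$ is a fixed increasing function. If $\min(\alpha_n,\beta_n)$ is bounded along a subsequence, a small choice of $\epsilon$ contradicts consistency.

Finally, $\Lambda$ is tight along any sequence $\theta_n$ with $|z|\le1/4$. By Le Cam's first lemma, $P_{\theta_0}$ is contiguous with respect to $P_{\theta_n}$. No estimator can therefore have error $o_P(\alpha_n^{-1/2})$ for $\mu$ under both $\theta_0$ and the alternative $z=(1/4,0)$. If $\alpha_n$ is bounded along a subsequence, the same argument applies to a fixed alternative close to $\theta_0$. The argument for $v$ is identical. These conclusions form the next theorem.

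**Theorem 2.** *Assume (H1)–(H4), and let $R_n$ be any sequence of correlation matrices.*

*(i) The posterior is consistent if and only if $\alpha_n\to\infty$ and $\beta_n\to\infty$.*

*(ii) If $\beta_n\to\infty$, whether or not $\alpha_n$ diverges, then for every $M_n\to\infty$,*

$$\Pi_n\{\alpha_n(\mu-\mu_0)^2+\beta_n(v-v_0)^2>M_n\}\stackrel{P}{\to}0.$$

*(iii) No estimator of $\mu$ has error $o_P(\alpha_n^{-1/2})$ uniformly near $\theta_0$. If $\alpha_n\not\to\infty$, no estimator of $\mu$ is consistent throughout a neighbourhood of $\theta_0$. The same holds for $v$ with $\beta_n$ in place of $\alpha_n$.*

### 3.4 Asymptotic normality of the posterior

Let $\hat\theta_n$ maximize $\ell$ over $\mathbb R\times[1/\beta_n,\infty)$, and put

$$\Sigma_n=\{-\ell''(\hat\theta_n)\}^{-1},\qquad \Delta_n=\|\Pi_n-N(\hat\theta_n,\Sigma_n)\|_{TV}.$$

Set $\Delta_n=1$ if either distribution is undefined.

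Work on $\mathcal G$, with $\beta$ large. By (3.5) and (3.8), $\Lambda<0$ whenever $v\ge v_*$ and $z$ lies outside a disc $|z|\le C\Xi^4$. On that disc,

$$|\nabla r|\le C\Xi^9/\sqrt\beta,\qquad\|\nabla^2r\|\le C\Xi^5/\sqrt\beta.$$

By (3.6), $\Lambda$ is strictly concave there. It thus has a unique maximizer $\hat z$, and $J(\hat z-z^*)=\nabla r(\hat z)$. Consequently

$$|J^{1/2}(\hat z-z^*)|+\|J^{-1/2}\nabla^2r(\hat z)J^{-1/2}\|\le C\Xi^{11}/\sqrt\beta. \tag{3.10}$$

By Pinsker's inequality, the same bound holds, up to a constant, for the total variation distance between $N(z^*,J^{-1})$ and the image of $N(\hat\theta_n,\Sigma_n)$ in the coordinates $z$. Multiplying by the bounded prior density in (3.9) and normalizing, we obtain

$$\Delta_n\le C\,\Xi^{13}\beta^{-1/2}+C\int|\pi(\theta_0+h)-\pi(\theta_0)|\,N(dz;z^*,J^{-1}), \tag{3.11}$$

where $\pi=0$ for $v\le0$.

Under this normal law the mean of $|h|$ is at most $C\Xi^4\varepsilon_n$. The last integral thus tends to zero when $\Xi^4\varepsilon_n$ does, and is at most $C\Xi^4\varepsilon_n$ if $\pi$ is Lipschitz at $\theta_0$. Recall that $\Xi$ is moment-bounded and $P_{\theta_0}(\mathcal G^c)\le C_q\beta^{-q}$. For $\beta$ below a constant, $\Delta_n\le C\varepsilon_n$ is trivial. If $\varepsilon_n$ decays polynomially, the Borel–Cantelli lemma shows that almost surely $\Xi=n^{o(1)}$ and $\mathcal G$ holds for all large $n$. We arrive at the main result.

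**Theorem 3.** *Assume (H1)–(H4).*

*(i) If $\alpha_n\to\infty$ and $\beta_n\to\infty$, then $\Delta_n\stackrel{P}{\to}0$.*

*(ii) If $|\pi(\theta)-\pi(\theta_0)|\le C|\theta-\theta_0|$ near $\theta_0$, then for every $q\ge1$, every $n$ and every correlation matrix $R$,*

$$\big(E_{\theta_0}\|\Pi_n-N(\hat\theta_n,\Sigma_n)\|_{TV}^q\big)^{1/q}\le C_q\big(\alpha_n^{-1/2}+\beta_n^{-1/2}\big).$$

*(iii) If $\varepsilon_n=O(n^{-\nu})$ for some $\nu>0$, then $\Delta_n\to0$ and posterior consistency hold almost surely, on any probability space carrying all the samples.*

**Remark.** In (iii) we may add to $\pi$ any integrable density supported on a compact subset of $\mathbb R\times(0,\infty)$ that excludes $\theta_0$. By (3.5) and (3.8), eventually $\Lambda\le-n^\nu$ on that set, whereas $\int e^\Lambda\pi\,d\theta\ge c/(n\Xi)$. Also, $\hat\theta_n$ eventually equals the MLE over any compact set having $\theta_0$ in its interior.

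For $R=I$, the information of subject $i$ about $\mu$ is $E_{\theta_0}\{V_i/(1+v_0V_i)\}$. A positive limit for it implies (H3), once subjects with $V_i=0$ almost surely are discarded. For interior $\theta_0$, Theorem 3 therefore recovers posterior consistency and normality in the non-identical set-up of Maitra and Bhattacharya (2015), without their exponential moment condition. Part (ii) adds the rate $n^{-1/2}$.

### 3.5 Frequentist coverage

Under strong dependence $J$ may remain random in the limit, so coverage needs a separate argument. Put $d_n=\operatorname{tr}(RH)\ge\beta_n$. In this subsection we also assume:

* **(H5)** $\varepsilon_nd_n/\beta_n=O(n^{-\nu})$ for some $\nu>0$.

Let $\theta_n=(\mu_n,v_n)$ have fixed local coordinates $z_0$. We first show that $J$ has asymptotically the same law under $\theta_n$ as under $\theta_0$. For nonnegative scalars or matrices, write $M_1\prec M_2$ if $M_1\le YM_2$ with a scalar $Y$ that is $o_P(n^\epsilon)$ for every $\epsilon>0$.

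#### 3.5.1 A coupling

Let $\xi\sim N(0,I)$, $\phi=\mu_0\mathbf 1+L\xi$ and $\phi'=\mu_n\mathbf 1+\sqrt{v_n}L\xi$. Given $\xi$, couple $X_i\sim Q^i_{\phi_i}$ and $X'_i\sim Q^i_{\phi'_i}$ maximally, independently over $i$. Primed statistics are computed from $X'$, still at the base point $\theta_0$. Put

$$M=U-V\phi,\qquad M'=U'-V'\phi',\qquad \mathcal D=\{i:X_i\ne X'_i\}.$$

The variables $\phi_i,V_i,V_i',M_i,M_i'$ and $(\phi_i'-\phi_i)/\varepsilon$ are moment-bounded; for $M_i,M_i'$ use the Burkholder–Davis–Gundy inequality. Their absolute maxima over $i$ are thus $\prec1$. Girsanov's formula gives

$$P(i\in\mathcal D\mid\xi,X)\le|(\phi_i'-\phi_i)M_i|+(\phi_i'-\phi_i)^2V_i,$$

and the analogous bound holds given $(\xi,X')$. Off $\mathcal D$ we have $M_i'-M_i=(\phi_i-\phi_i')V_i$. Hence

$$E(M'_i-M_i)^2\le C\varepsilon,\qquad \sum_{i\in\mathcal D}Y_i\prec\varepsilon\sum_iY_i, \tag{3.12}$$

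whenever the $Y_i\ge0$ are functions of $(\xi,X)$, or of $(\xi,X')$.

We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $n\times n$ matrices have norms at most $1/t$ and expectations summing to $I$, their sum is at least $I/2$ with probability at least $1-ne^{-t/8}$.

Apply it given $\xi$ to the matrices $\kappa_i1\{V_i\ge\kappa_i\}l_il_i^T$ together with $t=\lceil16\log n\rceil$ copies of $I$, after standardizing by their expected sum. By (3.2) we get $I+R\prec I+LVL$. The conditional covariance of $\phi$ given $X$, namely $\Omega=L(I+LVL)^{-1}L$, therefore satisfies the first of the bounds

$$\Omega\prec RH\le I,\qquad G\prec H,\qquad |(I+RV)^{-1}u|^2\prec|u|_H^2:=u^THu\quad\text{uniformly in }u. \tag{3.13}$$

The second follows from $V\prec I$ and (2.2). For the third, write $u=Hu+L(LHu)$, note that $|Hu|^2+|LHu|^2=|u|_H^2$, and use $(I+RV)^{-1}=I-\Omega V$ and $\|(I+RV)^{-1}L\|^2\le\|\Omega\|$. The same bounds hold with primes.

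#### 3.5.2 Stability of the information

Write $m=m_{\theta_0}$. Its defining formula gives

$$m'-m=\Omega'(M'-M)+\Omega'(V'-V)(\phi-m)+\Omega'V'(\phi'-\phi).$$

By (3.12) and (3.13), each term has squared $H$-norm $\prec\varepsilon d$:

* The coordinates of $M'-M$ are centred and independent given $\xi$, so $E(M'-M)^TRH(M'-M)\le C\varepsilon d$.
* The second term has squared norm $\prec\varepsilon|\phi-m|^2$, and $E(|\phi-m|^2\mid X)=\operatorname{tr}\Omega\prec d$.
* We have $\Omega'V'=I-(I+RV')^{-1}$ and $|\phi'-\phi|_H^2\prec1+d/\beta\le2\varepsilon^2d$.

Now fix $z$, so that $z^TJz=\eta^TG\eta-h_2^2B/2$ with $\eta=h_1\mathbf 1+h_2(m-\mu_0\mathbf 1)$. Jensen's inequality gives $E|m-\mu_0\mathbf 1|_H^2\le d$. Hence

$$|\eta'-\eta|_H^2\prec\varepsilon d/\beta,\qquad|\eta|_H^2+|\eta'|_H^2\prec d/\beta.$$

Inserting the minimizer for $V$ into (2.2) for $V'$ gives

$$\eta^TG'\eta-\eta^TG\eta\le\sum_{i\in\mathcal D}V'_i\{(I+RV)^{-1}\eta\}_i^2\prec\varepsilon d/\beta.$$

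The same holds with the samples interchanged. By (H5), the triangle inequality and tightness of $\eta^TG\eta$, we conclude that $\eta'^TG'\eta'-\eta^TG\eta\stackrel P\to0$.

Also $0\le\partial B/\partial V_i\le2\Omega_{ii}$, and $\Omega$ decreases with $V$. So $B'-B\le2\sum_{i\in\mathcal D}V'_i\Omega_{ii}\prec\varepsilon d$, and likewise for $B-B'$. Thus $J'-J\stackrel P\to0$.

We finish with the standard passage from a locally quadratic likelihood to a mixed normal one (Le Cam and Yang, 2000, Chapter 6). Along a subsequence let $(\tilde S,J)$ converge in law to $(S_\infty,J_\infty)$ under $\theta_0$. By (3.6), $J_\infty$ is positive definite. The bounds of Section 3.1.1, applied at $\theta_n$, show that $P_{\theta_n}$ is contiguous with respect to $P_{\theta_0}$. Le Cam's third lemma and the coupling give, for all bounded continuous $f$ and all $z_0$,

$$E\big[f(J_\infty)\exp(z_0^TS_\infty-\tfrac12z_0^TJ_\infty z_0)\big]=Ef(J_\infty).$$

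Hence $S_\infty\sim N(0,J_\infty)$ given $J_\infty$. By (3.10), each coordinate of $\hat\theta_n-\theta_0$, standardized by $\Sigma_n$, is asymptotically $N(0,1)$. Combining this with Theorem 3(i) gives our last result.

**Theorem 4.** *Under (H1)–(H5),*

$$(\hat\theta_n-\theta_0)^T\Sigma_n^{-1}(\hat\theta_n-\theta_0)\stackrel{\mathcal L}{\to}\chi_2^2,$$

*and the coverage probabilities of equal-tailed credible intervals for $\mu$ and for $v$ converge to their nominal levels.*

## 4 Summary and discussion

For SDEs with a Gaussian random effect multiplying the drift, dependence between subjects affects the rates of Bayesian learning only through $\alpha_n$ and $\beta_n$. Their divergence is necessary and sufficient for posterior consistency, and it already implies asymptotic normality in total variation. Theorem 1 takes the place of the law of large numbers used for independent subjects.

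Our results concern scalar effects, continuous observation and a known correlation matrix. Condition (H5) is used only for coverage, and we do not know whether it can be weakened to $\varepsilon_n\to0$. Unknown parameters in $R$ would need a further argument, because (2.9) relies on the two covariance matrices being proportional.

## Supplementary Material

### S-1 Examples of consistency and inconsistency

The following conclusions hold for every SDE, design and prior satisfying (H1)–(H4).

**Example 1 (weak dependence).** If $\|R_n\|$ is bounded, then $\alpha_n\asymp\beta_n\asymp d_n\asymp n$. Both rates are $n^{-1/2}$, and Theorems 2–4 apply. This covers the tridiagonal matrix simulated by Maitra and Bhattacharya (2015).

**Example 2 (equal correlations).** If all off-diagonal entries equal $\varrho\in(0,1)$, then $\alpha_n=n/\{2+(n-1)\varrho\}<1/\varrho$ and $\beta_n\asymp n$. The joint posterior is inconsistent, and no method estimates $\mu$ consistently. The posterior of $v$ still contracts at rate $n^{-1/2}$.

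The second simulation of Maitra and Bhattacharya has $\varrho=1/3$. Both of their simulations fix $v=1$ and use a normal prior for $\mu$. The likelihood of $\mu$ is then Gaussian, with precision $A$ and centre $\mu_0+S_1/A$. By Lemma 2 this posterior is consistent exactly when $\alpha_n\to\infty$, which accounts for both of their findings.

**Example 3 (long memory).** Let the effects be stationary, with spectral density comparable to $|t|^{-2a}$ on $[-\pi,\pi]$, where $0<a<1/2$. Then $R_n\ge cI$, so $\beta_n\asymp d_n\asymp n$. The number $1/\alpha_n$ is the variance of the best linear unbiased estimator of the mean for covariance $I+R_n$, and has order $n^{2a-1}$ (Adenstedt, 1974). The optimal rates are $n^{a-1/2}$ for $\mu$ and $n^{-1/2}$ for $v$, and (H5) holds.

**Example 4 (a densely sampled random function).** Let $R_n$ be circulant with $R_n\mathbf 1=0$ and remaining eigenvalues of order $nj^{-2a}$, $1\le j<n$, where $a>1/2$. Then $\alpha_n=n$ and $\beta_n\asymp d_n\asymp n^{1/(2a)}$. The optimal rates are $n^{-1/2}$ for $\mu$ and $n^{-1/(4a)}$ for $v$, and (H5) holds.
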